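# Total Completion Time with Incompatibility Cliques on Uniform Machines: A Dichotomy and an Efficient Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of the unweighted total completion time when the jobs are partitioned into cliques and each machine may receive at most one job per clique. Jansen, Lassota, Maack and Pikies solved this problem on identical machines in polynomial time and left uniformly related machines open. We determine the complexity of that case. With at most two distinct speeds, an optimal schedule for $n$ jobs on any number of machines can be found in time $O(n^2\log n)$. For any three distinct speeds, the problem is strongly NP-hard already on three machines. For arbitrarily many machines, speeds and cliques, we give a deterministic $(1+\varepsilon)$-approximation with running time $2^{O(\varepsilon^{-12})}$ times a fixed polynomial in the input length. A fully polynomial scheme does not exist unless P = NP. Finally, we show that the problem on unrelated machines is fixed-parameter tractable in the number of machine types together with the number of distinct processing times.

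## 1 Introduction

Suppose that a cluster receives groups of tasks, and that the tasks of a group must be spread over different processors so that one failure cannot wipe out the group. If all processors are equally fast, this requirement costs nothing: whenever it can be met, it can be met without increasing the optimal total completion time [14]. Many clusters, however, contain several generations of hardware. Faster processors should then receive more tasks, while the groups push towards an even distribution. This paper determines how hard it is to balance the two demands.

**Problem.** We are given a set $J$ of $n$ jobs with positive integer sizes $p_j$, a partition of $J$ into cliques $V_1,\dots,V_b$, and a set $M$ of $m$ machines with positive integer speeds $s_i$. Job $j$ takes time $c_ip_j$ on machine $i$, where $c_i=1/s_i$ is the *slowness* of $i$. A *schedule* is a map $\sigma\colon J\to M$ that is injective on every clique. Each machine runs its jobs shortest first, which is optimal. The goal is to minimize the sum of the completion times, denoted by $\mathrm{cost}(\sigma)$. We write OPT for its minimum.

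This problem is denoted by $Q|\mathrm{cliques}|\sum C_j$. The letter $P$ replaces $Q$ for identical machines, and $R$ replaces it for unrelated machines, on which processing times are arbitrary. We assume $|V_k|\le m$ for all $k$, since otherwise no schedule exists. On uniform machines we also assume $m\le n$, since only the $n$ fastest machines are needed.

**Related Work.** Without cliques, even $R||\sum C_j$ is solvable in polynomial time [4], and $Q||\sum w_jC_j$ has a PTAS [5].

The closest work to ours is that of Jansen, Lassota, Maack and Pikies [14]. They solve $P|\mathrm{cliques}|\sum C_j$ in time $O(m^2n+mn^{5/2})$ and show that the problem is APX-hard on unrelated machines. Their first open problem is $Q|\mathrm{cliques}|\sum C_j$. They also give fixed-parameter (FPT) algorithms for $R|\mathrm{cliques}|\sum w_jC_j$ in which the largest processing time is one of the parameters. For the unweighted objective with few machines, they ask whether the number of distinct processing times can serve as a parameter. We know of no later work that answers either question.

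For the makespan, cliques are also called bags. On identical machines there are a PTAS [7] and an efficient PTAS (EPTAS) [12]. On uniform machines, two cliques already give strong NP-hardness [16], and a PTAS is known for a fixed number of cliques [10]. Total completion time on uniform machines has been studied for complete multipartite incompatibility graphs [17], which are the complements of the graphs considered here.

**Results and Methodology.** Table 1 lists our results. All of them concern the unweighted objective.

| Problem | Result | Theorem |
|---|---|---|
| $Q\vert\mathrm{cliques}\vert\sum C_j$, at most two distinct speeds | optimal in $O(n^2\log n)$ | 2 |
| $Q3\vert\mathrm{cliques}\vert\sum C_j$, any three fixed distinct speeds | strongly NP-hard | 4 |
| $Q\vert\mathrm{cliques}\vert\sum C_j$ | EPTAS | 6 |
| $R\vert\mathrm{cliques}\vert\sum C_j$ | FPT in the numbers of machine types and distinct processing times | 12 |

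*Table 1: The results of this paper.*

Section 2 extends the polynomial time algorithm of [14] from one speed to two. We restate their theorem as a convex formula for the cost of a group of equally fast machines, and we combine two groups by a flow computation. Section 3 shows that this extension cannot go further: unless P = NP, a set of admissible speeds gives a polynomial time solvable problem exactly if it has at most two elements. The reduction starts from an edge coloring problem of Asratian and Kamalian [2].

Section 4 contains the EPTAS. A large clique can force jobs onto arbitrarily slow machines, so such machines cannot be discarded. A clique can also link jobs of very different sizes. We first show how schedules computed independently for different size ranges can be merged while respecting the cliques. We then show that, within one range, only few cliques can use the machines on which rounding errors are expensive. The rest is handled by linear programming. Section 5 combines the convex formula with $n$-fold integer programming, following the approach of [15, 14].

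## 2 Polynomial Time Algorithms

Running times in this section count arithmetic operations. For a job set $X$, let $X(t)=\{j\in X:p_j>t\}$. For a schedule $\sigma$, let $N^\sigma_i(t)$ be the number of jobs of size greater than $t$ on machine $i$. If $j$ is the $\ell$-th job from the end on machine $i$, it contributes $\ell c_ip_j$ to the objective. This gives the following standard identity (compare [11]):

$$\mathrm{cost}(\sigma)=\int_0^\infty \Phi(N^\sigma(t))\,dt,\qquad\text{where}\quad \Phi(x)=\sum_{i\in M}c_i\,\frac{x_i(x_i+1)}2 . \tag{1}$$

### 2.1 Machines of One Speed

For an integer $\mu\ge1$ and real $x\ge 0$, define

$$\varphi_\mu(x)=\sum_{\ell\ge0}\max\{x-\ell\mu,\,0\}.$$

This function is convex, non-decreasing and piecewise linear. For integers $x$ it equals $\sum_{a=1}^x\lceil a/\mu\rceil$.

The next lemma is the theorem of [14] on identical machines in the form that we need. The proof uses their layers, with one edge coloring in place of their sequence of matchings.

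**Lemma 1.** *Let $X$ contain at most $\mu$ jobs of each clique. The optimal cost of scheduling $X$ on $\mu$ machines of slowness $c$ is $c\int_0^\infty\varphi_\mu(|X(t)|)\,dt$. An optimal schedule can be found in time $O(|X|\log|X|)$.*

*Proof.* The expression $\sum_i(1+2+\dots+N_i^\sigma(t))$ is a sum of $|X(t)|$ positive integers in which each value occurs at most $\mu$ times. It is therefore at least $\varphi_\mu(|X(t)|)$. Equality holds if the numbers $N_i^\sigma(t)$ differ by at most one.

Sort $X$ by non-increasing size and cut it into layers of $\mu$ consecutive jobs, where the last layer may be shorter. View each job as an edge between its clique and its layer. This bipartite multigraph has maximum degree at most $\mu$. By Kőnig's theorem it has a proper edge coloring with $\mu$ colors, and one can be computed in the stated time [6].

Use the colors as machines. Every machine gets at most one job from each clique and from each layer. Each set $X(t)$ consists of some full layers and a part of the next one. Hence the lower bound is attained for all $t$. ∎

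### 2.2 Machines of Two Speeds

**Theorem 2.** *$Q|\mathrm{cliques}|\sum C_j$ with at most two distinct speeds can be solved in time $O(n^2\log n)$.*

*Proof.* Lemma 1 covers one speed. So let there be $\mu\ge1$ machines of slowness $c$ and $\mu'\ge1$ machines of slowness $c'$. Number the jobs so that $p_1\ge\dots\ge p_n$, and put $p_{n+1}=0$.

By Lemma 1, it suffices to choose the set $X$ of jobs for the first group. A choice is feasible exactly if

$$|V_k|-\mu'\le|X\cap V_k|\le\mu\qquad\text{for all }k.$$

Its cost is $\sum_{h=1}^n\gamma_h(|X\cap\{1,\dots,h\}|)$, where

$$\gamma_h(x)=(p_h-p_{h+1})\bigl(c\,\varphi_\mu(x)+c'\varphi_{\mu'}(h-x)\bigr),\qquad 0\le x\le h.$$

Each $\gamma_h$ is convex and non-negative. Let $W=1+\sum_h\max\{\gamma_h(0),\gamma_h(h)\}$.

Build a network with a source $v_0$, clique nodes $v_1,\dots,v_b$ and path nodes $u_1,\dots,u_{n+1}$. The sink is $u_{n+1}$. The arcs, with their costs for $x$ units of flow, are:

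- $(v_0,v_k)$, with capacity $\mu$ and cost $W\max\{|V_k|-\mu'-x,0\}$;
- $(v_k,u_j)$ for $j\in V_k$, with capacity $1$ and cost $0$;
- $(u_h,u_{h+1})$, with capacity $h$ and cost $\gamma_h(x)$.

Integral flows correspond bijectively to the sets $X$ with $|X\cap V_k|\le\mu$ for all $k$, and the arc $(u_h,u_{h+1})$ carries $|X\cap\{1,\dots,h\}|$ units. If $X$ is feasible, the flow has the same cost as $X$, which is below $W$. Otherwise the flow costs at least $W$. Thus a cheapest integral flow, taken over all flow values, gives an optimal $X$.

We use the successive shortest path algorithm for convex costs [1, Chapter 14]. Starting from the zero flow, it augments one unit at a time and obtains a cheapest integral flow of every possible value. The network is acyclic, so initial node potentials can be found in linear time. There are at most $n$ augmentations, and each takes one run of Dijkstra's algorithm on $O(n)$ arcs. Finally, we apply Lemma 1 to $X$ and to $J\setminus X$. ∎

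## 3 Hardness Results

Let $H$ be a bipartite multigraph with parts $A$ and $B$. A proper edge coloring is *continuous on $A$* if the edges at each $a\in A$ receive exactly the colors $1,\dots,\deg(a)$. The following result builds on the hardness of timetabling [9].

**Theorem 3** ([2, Theorem 3]). *It is NP-complete to decide whether a bipartite multigraph of maximum degree 3 has a proper edge coloring with colors $1,2,3$ that is continuous on a given part.*

We use the three machines as colors, and we enforce the conditions at the vertices of $A$ through the job sizes.

**Theorem 4.** *For all fixed positive integers $s_1>s_2>s_3$, the problem $Q3|\mathrm{cliques}|\sum C_j$ with speeds $s_1,s_2,s_3$ is strongly NP-hard.*

*Proof.* Let $H$ be an instance of the problem in Theorem 3 without isolated vertices, and let $A=\{a_0,\dots,a_{\nu-1}\}$. The *slot* $(i,\ell)$ is the $\ell$-th position from the end on machine $i$, and its *price* is $\ell/s_i$. A job contributes its size times the price of its slot.

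For $0\le u<\nu$, define a window $W_u\subseteq(u,u+1]$ by

$$W_u=\begin{cases}\{u+1/s_1\}&\text{if }\deg(a_u)=1,\\ \bigl[\,u+\lfloor s_1/s_2\rfloor/s_1,\ u+1/s_2\,\bigr]&\text{if }\deg(a_u)=2,\\ \{u+1\}&\text{if }\deg(a_u)=3.\end{cases}$$

The prices in $(u,u+1]$ on machine $i$ are $u+1/s_i,\,u+2/s_i,\dots,u+1$. Since $1/s_1<1/s_2<1/s_3$, we obtain:

(∗) Each of the machines $1,\dots,\deg(a_u)$ has exactly one slot with price in $W_u$, and the other machines have none.

Give a slot with price in $(u,u+1]$ the *label* $3(\nu-u)$, $3(\nu-u)-1$ or $3(\nu-u)-2$, according to whether its price lies below, in or above $W_u$. Slots of price greater than $\nu$ get label $0$. The label is a non-increasing function of the price.

For each slot with a positive label, create a job whose size is that label. There are $\nu(s_1+s_2+s_3)$ jobs, all of size at most $3\nu$. By (∗), exactly $\deg(a_u)$ jobs have size $3(\nu-u)-1$. We identify them with the edges at $a_u$. For each vertex of $B$, its incident edges form a clique. Every other job is a clique by itself.

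Let $K$ be the sum of label times price over all slots. We claim that a schedule of cost at most $K$ exists if and only if $H$ has the required coloring.

For an integer $t\ge1$, let $S_t$ be the set of slots with label at least $t$. Each slot in $S_t$ is strictly cheaper than each slot outside $S_t$. Exactly $|S_t|$ jobs have size at least $t$. The cost of a schedule is the sum, over $t\ge1$, of the total price of the slots occupied by these jobs. So every schedule costs at least $K$. Equality forces these jobs to occupy $S_t$ for every $t$, that is, every job lies in a slot whose label is its size.

Given a schedule of cost $K$, color each edge by its machine. By (∗), the edges at $a_u$ get the colors $1,\dots,\deg(a_u)$. The cliques ensure that the coloring is also proper at $B$.

Conversely, suppose that the coloring exists. Put the edge of color $i$ at $a_u$ into the slot of machine $i$ with price in $W_u$. Put each remaining job into the slot for which it was created. This fills positions $1,\dots,\nu s_i$ on machine $i$, respects the cliques, and has cost $K$. ∎

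In these instances, $s_1s_2s_3\cdot\mathrm{cost}(\sigma)$ is a polynomially bounded integer, so an FPTAS would solve them exactly. Together with Theorem 2, this gives the following classification.

**Corollary 5.** *Fix a nonempty set $S$ of positive integers and restrict $Q|\mathrm{cliques}|\sum C_j$ to speeds in $S$. If $|S|\le2$, the problem is solvable in polynomial time. Otherwise it is strongly NP-hard and has no FPTAS unless P = NP.*

## 4 An Efficient Approximation Scheme

**Theorem 6.** *For every $\varepsilon\in(0,1]$ and every instance $I$ of $Q|\mathrm{cliques}|\sum C_j$, a schedule of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed deterministically in time $2^{O(\varepsilon^{-12})}\,|I|^{O(1)}$.*

We assume that $1/\varepsilon$ is an integer and prove the ratio $(1+\varepsilon)^7$. This suffices after decreasing $\varepsilon$ by a constant factor. Intermediate instances may have rational data. Throughout the section,

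$$\lambda=3/\varepsilon,\qquad r=6/\varepsilon^2,\qquad \rho=2^r .$$

### 4.1 Reduction to a Bounded Range of Sizes

We split the sizes into ranges by the shifting technique [13]. Decompositions by scale are familiar for completion time objectives [18]. Here the main issue is that schedules for different ranges may conflict within a clique.

To bound the cost of resolving these conflicts, we use that non-negative vectors $x,y$ satisfy

$$\sqrt{\Phi(x+y)}\le\sqrt{\Phi(x)}+\sqrt{\Phi(y)}. \tag{2}$$

Indeed, $\Phi(x+y)=\Phi(x)+\Phi(y)+\sum_ic_ix_iy_i$, and the last sum is at most $2\sqrt{\Phi(x)\Phi(y)}$ by the Cauchy–Schwarz inequality.

**Lemma 7.** *From $I$ one can construct a family of instances, each with $p_{\max}\le\rho\,p_{\min}$, such that $\alpha$-approximate schedules for them can be combined into an $\alpha(1+\varepsilon)^2$-approximate schedule for $I$. Both steps take time polynomial in $|I|$ and $1/\varepsilon$.*

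*Proof.* We carry out the following construction for each offset $o\in\{0,\dots,r-1\}$ and return the best result.

*The instances.* Among the numbers $2^a$ with $a\in\mathbb Z$ and $a\equiv o\pmod r$, let $\tau_0$ be the smallest one that is at least $p_{\max}$. Put $\tau_e=\tau_0\rho^{-e}$, and let $E$ be the first index with $\tau_E<1$. For $1\le e\le E$, the instance $I_e$ has the original machines and the jobs $J(\tau_e)$, with the cliques restricted to these jobs. The size of job $j$ in $I_e$ is

$$\min\{p_j,\tau_{e-1}\}+(\lambda-1)\tau_e .$$

These sizes lie between $\lambda\tau_e$ and $(\rho+\lambda-1)\tau_e\le\rho\lambda\tau_e$, as required.

In the rest of the proof, $N^\sigma(t)$ always refers to the original sizes. By (1), a schedule $\sigma_e$ for $I_e$ has cost

$$\int_{\tau_e}^{\tau_{e-1}}\Phi(N^{\sigma_e}(t))\,dt+\lambda\tau_e\,\Phi(N^{\sigma_e}(\tau_e)) \tag{3}$$

in that instance.

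*A good offset.* Let $\sigma^*$ be optimal for $I$. The function $\Phi(N^{\sigma^*}(t))$ is non-increasing in $t$, so

$$\sum_{a\in\mathbb Z}2^a\,\Phi(N^{\sigma^*}(2^a))\le 2\sum_{a\in\mathbb Z}\int_{2^{a-1}}^{2^a}\Phi(N^{\sigma^*}(t))\,dt=2\,\mathrm{OPT}(I).$$

Hence some offset satisfies $\sum_e\tau_e\Phi(N^{\sigma^*}(\tau_e))\le 2\,\mathrm{OPT}(I)/r$. Fix this offset. Restricting $\sigma^*$ to each $I_e$ and using (3), we get

$$\sum_{e=1}^E\mathrm{OPT}(I_e)\le(1+2\lambda/r)\,\mathrm{OPT}(I)=(1+\varepsilon)\,\mathrm{OPT}(I). \tag{4}$$

*Merging.* Let $\sigma_1,\dots,\sigma_E$ be the given schedules. We build $\sigma$ by processing the jobs of each clique in non-increasing order of size. Let $j$ be the $\ell$-th job of its clique, and let $e$ satisfy $\tau_e<p_j\le\tau_{e-1}$. The first $\ell$ jobs of the clique all belong to $I_e$, and $\sigma_e$ places them on $\ell$ distinct machines. So far, $\sigma$ has used only $\ell-1$ machines for this clique. We let $\sigma(j)$ be one of these $\ell$ machines that $\sigma$ has not yet used for the clique.

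Thus $\sigma$ is a schedule. Moreover, $j$ has a *witness* $j'$ in its own clique with $p_{j'}\ge p_j$ and $\sigma_e(j')=\sigma(j)$. We claim that for all $t\ge0$, coordinatewise,

$$N^\sigma(t)\le\sum_{e:\ \tau_e\le t<\tau_{e-1}}N^{\sigma_e}(t)+\sum_{e:\ t<\tau_e}N^{\sigma_e}(\tau_e). \tag{5}$$

Here $e$ ranges over $1,\dots,E$, and the first sum has at most one term.

To prove (5), let $j$ be counted in $N_i^\sigma(t)$, with $\tau_e<p_j\le\tau_{e-1}$. Then $t<\tau_{e-1}$. The witness of $j$ is counted in coordinate $i$ of the first sum if $t\ge\tau_e$, and of the second sum otherwise. Different jobs on machine $i$ belong to different cliques, so their witnesses are different. This proves the claim.

*The cost.* Put $\beta_e=\sqrt{\Phi(N^{\sigma_e}(\tau_e))}$. Let $f_1(t)=\sqrt{\Phi(N^{\sigma_e}(t))}$ for $t\in[\tau_e,\tau_{e-1})$, and let $f_1(t)=0$ outside these intervals. Let $f_2(t)=\sum_{e:\,t<\tau_e}\beta_e$. By (2) and (5),

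$$\Phi(N^\sigma(t))\le(f_1(t)+f_2(t))^2\le(1+\varepsilon)\bigl(f_1(t)^2+f_2(t)^2/\varepsilon\bigr).$$

Since $\rho\ge4$, we have $\min\{\tau_e,\tau_{e'}\}\le 2^{-|e-e'|}\sqrt{\tau_e\tau_{e'}}$. Therefore

$$\int_0^\infty f_2^2\,dt=\sum_{e,e'}\beta_e\beta_{e'}\min\{\tau_e,\tau_{e'}\}\le\sum_{e,e'}2^{-|e-e'|}\,\frac{\tau_e\beta_e^2+\tau_{e'}\beta_{e'}^2}{2}\le3\sum_e\tau_e\beta_e^2 .$$

It follows that

$$\mathrm{cost}(\sigma)\le(1+\varepsilon)\Bigl(\int_0^\infty f_1^2\,dt+\lambda\sum_e\tau_e\beta_e^2\Bigr).$$

By (3), the expression in parentheses is the total cost of the schedules $\sigma_e$. By (4), it is at most $\alpha(1+\varepsilon)\mathrm{OPT}(I)$. ∎

### 4.2 Rounding Fractional Allocations

Consider an instance with $p_{\max}\le\rho\,p_{\min}$, and scale it so that $p_{\min}=1$. Round all sizes and slownesses up to integer powers of $1+\varepsilon$. This multiplies the cost of every schedule by a factor between $1$ and $(1+\varepsilon)^2$. From now on, OPT refers to the rounded instance.

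The distinct sizes are $q_1>\dots>q_d=1$, where $q_1\le2\rho$ and $d=O(\varepsilon^{-3})$. Put $q_{d+1}=0$. Let $n_{kh}$ be the number of jobs of size $q_h$ in $V_k$. Machines of equal slowness form a *group*, and group $g$ has $m_g$ machines of slowness $c_g$.

An *allocation* is a non-negative real array $x=(x_{kgh})$ with

$$\sum_g x_{kgh}=n_{kh}\quad\text{for all }k,h,\qquad\qquad\sum_hx_{kgh}\le m_g\quad\text{for all }k,g. \tag{6}$$

The entry $x_{kgh}$ is the amount of jobs of size $q_h$ that clique $k$ sends to group $g$. Define

$$X_{gh}=\sum_k\sum_{h'\le h}x_{kgh'},\qquad \Psi(x)=\sum_{h=1}^d(q_h-q_{h+1})\sum_gc_g\,\varphi_{m_g}(X_{gh}).$$

By Lemma 1, an integral allocation $x$ yields a schedule of cost $\Psi(x)$, and OPT is the minimum of $\Psi$ over integral allocations.

We round allocations by the method of Beck and Fiala [3], adapted so that (6) is preserved exactly. The error does not depend on the number of cliques or groups. Let

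$$D=2d(d+1),\qquad T=D/\varepsilon .$$

**Lemma 8.** *Given a rational allocation $x$, one can compute in polynomial time an integral allocation $\bar x$ that agrees with $x$ on all integral entries of $x$ and satisfies $\bar X_{gh}\le X_{gh}+D$ for all $g,h$.*

*Proof.* Add slack entries $x_{k,g,d+1}=m_g-\sum_{h\le d}x_{kgh}$. For each clique $k$ we now have a matrix with rows $g$ and columns $1,\dots,d+1$. All its row and column sums are integers. Form the bipartite graph on its rows and columns whose edges are the fractional entries. Let $\Gamma$ be the disjoint union of these graphs over all cliques, and suppose that $\Gamma$ has $F>0$ edges.

The graph $\Gamma$ has no bridge. Otherwise, delete the bridge and take the component containing one of its ends. The row sums in this component minus its column sums give an integer. But this difference equals, up to sign, the entry of the bridge plus an integer, a contradiction.

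Choose a spanning forest of $\Gamma$, and let $\zeta$ be the number of its fundamental cycles. As there is no bridge, these cycles cover all edges. A cycle visits at most $d+1$ columns, so it has at most $L=2(d+1)$ edges. Hence $F\le L\zeta$. Putting alternating signs $\pm1$ on the fundamental cycles gives $\zeta$ linearly independent vectors. Each of them has zero row and column sums and is supported on fractional entries.

Call a pair $(g,h)$ *crowded* if $x_{kgh}$ is fractional for more than $L$ cliques $k$. There are fewer than $F/L\le\zeta$ crowded pairs. So some nonzero combination $z$ of the $\zeta$ vectors satisfies $\sum_kz_{kgh}=0$ for all crowded pairs. Move $x$ along $z$ until one more entry becomes integral, and repeat.

Integral entries never change, and every entry stays between the floor and the ceiling of its initial value. In particular, (6) is preserved. The sum $\sum_kx_{kgh}$ is constant while $(g,h)$ is crowded, and it changes by at most $L$ afterwards. Thus $X_{gh}$ changes by at most $dL=D$.

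The number of steps is at most the number of entries. Each $z$ can be chosen integral with polynomial encoding length. A step multiplies a common denominator of $x$ by one entry of $z$, so all numbers keep polynomial length. ∎

**Lemma 9.** *Let $\mu\ge1$. If $x\ge T$, then $\varphi_\mu(x+D)\le(1+\varepsilon)^2\varphi_\mu(x)$. If $0\le x<T$, then $\varphi_\mu(x+D)\le4T^2$.*

*Proof.* For $\ell\mu<x<(\ell+1)\mu$, we have

$$\varphi_\mu(x)=(\ell+1)(x-\ell\mu/2)\ge x\varphi_\mu'(x)/2.$$

So $\varphi_\mu(x)/x^2$ is non-increasing for $x>0$. The first claim follows because $x+D\le(1+\varepsilon)x$. For the second, $\varphi_\mu(x+D)\le\varphi_1(2T)\le4T^2$. ∎

### 4.3 The Slow Machines

The additive error $4T^2$ is affordable only on sufficiently fast groups. On the other groups we will guess the $T$ largest jobs. For an EPTAS, the number of candidates for these jobs must not depend on $n$.

Let $U$ be an estimate of OPT, and put

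$$\eta=\frac{\varepsilon^2}{32\rho T^2},\qquad\theta=\frac{\eta^2}4 .$$

A group is *fast* if $c_g\le\eta U$, *slow* if $\eta U<c_g\le U$, and *useless* if $c_g>U$. Let $M_0$ be the set of machines with $c_i\le\theta U$. A clique is *large* if it has more than $|M_0|$ jobs.

**Lemma 10.** *Let $\mathrm{OPT}\le U$. Then there are at most $1/\theta$ large cliques. In every optimal schedule, the useless groups are empty and all jobs on slow groups belong to large cliques.*

*Proof.* Fix an optimal schedule. All sizes are at least $1$, so a job on machine $i$ has completion time at least $c_i$. Hence the useless groups are empty. Every large clique has a job outside $M_0$, whose completion time exceeds $\theta U$. This bounds the number of large cliques.

Suppose that a job $j$ on a slow group belongs to a clique that is not large. Since $\theta\le\eta$, the job lies outside $M_0$. So some machine $i\in M_0$ has no job of this clique. Let $n_i$ be the number of jobs on $i$. Then $c_in_i^2/2\le U$, and so

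$$c_i(n_i+1)\le\sqrt{2c_iU}+c_i\le(\sqrt{2\theta}+\theta)\,U<\eta U .$$

Inserting $j$ at the start of machine $i$ costs $c_i(n_i+1)p_j<\eta Up_j$. Removing $j$ from its present machine saves more than $\eta Up_j$. This contradicts optimality. ∎

### 4.4 The Algorithm

A *guess* specifies, for every slow group $g$, a multiset of at most $T$ pairs $(k,h)$ in which each $V_k$ is large. Let $y_{kgh}$ be the multiplicity of $(k,h)$, which is zero for pairs that do not occur. If the multiset has exactly $T$ elements, let $h_g$ be the largest index $h$ in it. Otherwise let $h_g=d+1$.

An allocation *obeys* the guess if it vanishes on the useless groups and, for all slow groups $g$ and all $k$,

$$x_{kgh}=y_{kgh}\ \text{ for }h<h_g,\qquad x_{kgh}\ge y_{kgh}\ \text{ for }h\ge h_g .$$

On $[0,n]$, each $\varphi_{m_g}$ is the maximum of at most $n+1$ affine functions. Minimizing $\Psi$ over the allocations that obey a guess is therefore a linear program of polynomial size.

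**Algorithm 1** (for a rounded instance).

1. Try each value $U=2^ac_{\min}$, $a=0,1,\dots$, up to $4\rho n^2c_{\max}$. Skip $U$ if there are more than $1/\theta$ large cliques.
2. For each remaining $U$ and each guess, minimize $\Psi$ over the allocations that obey the guess.
3. If this program is feasible, round its solution by Lemma 8 and construct a schedule by Lemma 1.
4. Return the cheapest schedule found.

*Proof of Theorem 6.* We first show that Algorithm 1 has ratio $(1+\varepsilon)^3$. Since $c_{\min}\le\mathrm{OPT}\le2\rho n^2c_{\max}$, some value tried satisfies $\mathrm{OPT}\le U\le2\,\mathrm{OPT}$. By Lemma 10, this value is not skipped.

Take an optimal schedule. For each slow group, record the cliques and sizes of its $T$ largest jobs, or of all its jobs if it has fewer. By Lemma 10, this is a guess, and the allocation of the optimal schedule obeys it. So the linear program for this guess returns an allocation $x$ with $\Psi(x)\le\mathrm{OPT}$. Let $\bar x$ be its rounding. We compare the two allocations term by term.

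- If $g$ is useless, or if $g$ is slow and $h<h_g$, all entries contributing to $X_{gh}$ are integral. Thus $\bar X_{gh}=X_{gh}$.
- If $g$ is slow and $h\ge h_g$, then $X_{gh}\ge T$. Lemmas 8 and 9 give $\varphi_{m_g}(\bar X_{gh})\le(1+\varepsilon)^2\varphi_{m_g}(X_{gh})$.
- If $g$ is fast, the same lemmas give $\varphi_{m_g}(\bar X_{gh})\le(1+\varepsilon)^2\varphi_{m_g}(X_{gh})+4T^2$.

The slownesses of the fast groups are distinct powers of $1+\varepsilon$ not exceeding $\eta U$. They therefore sum to at most $2\eta U/\varepsilon$. Also $\sum_h(q_h-q_{h+1})=q_1\le2\rho$. Hence

$$\Psi(\bar x)\le(1+\varepsilon)^2\Psi(x)+2\rho\cdot4T^2\cdot\frac{2\eta U}{\varepsilon}=(1+\varepsilon)^2\Psi(x)+\frac{\varepsilon U}2\le(1+\varepsilon)^3\,\mathrm{OPT}.$$

Rounding the data and Lemma 7 each lose a further factor $(1+\varepsilon)^2$. The overall ratio is $(1+\varepsilon)^7$.

It remains to bound the running time. We have $T=O(\varepsilon^{-7})$ and $\log(1/\eta)=O(\varepsilon^{-2})$. The number of slow groups is at most $1+\log_{1+\varepsilon}(1/\eta)=O(\varepsilon^{-3})$. For each $U$ that is not skipped, the number of guesses is therefore at most

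$$(1+d/\theta)^{T\cdot O(\varepsilon^{-3})}=2^{O(\varepsilon^{-12})}.$$

The number of instances in Lemma 7, the number of values of $U$, and the work per guess are all polynomial in $|I|$ and $1/\varepsilon$. ∎

## 5 FPT Results

We now turn to unrelated machines, with processing times in $\mathbb N\cup\{\infty\}$. Two machines have the same *type* if every job takes the same time on both. Two jobs have the same *kind* if they take the same time on every machine. Let $\kappa$ and $\vartheta$ be the numbers of types and kinds.

The algorithms of [14] use the parameters $(m,p_{\max},\vartheta)$ or $(\kappa,b,p_{\max},\vartheta)$, and they allow weights. Without weights, Lemma 1 lets us move all processing times into the objective, so that $(\kappa,\vartheta)$ suffices.

In an $n$-fold integer program, the variables are divided into bricks of equal size. There are $r$ global equations and, for each brick, $s$ equations involving only that brick.

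**Proposition 11** ([8]). *An $n$-fold integer program with coefficients in $\{0,\pm1\}$, finite variable bounds and an integer-valued separable convex objective $f$ can be solved in time $(2rs)^{O(r^2s+rs^2)}$ times a polynomial in the encoding length and $\log\max|f|$. The maximum is taken over the box given by the bounds.*

**Theorem 12.** *$R|\mathrm{cliques}|\sum C_j$ is FPT with respect to $(\kappa,\vartheta)$. It is also FPT with respect to $(\kappa,d)$, and hence $(m,d)$, where $d$ is the number of distinct processing times.*

*Proof.* Let type $g$ have $m_g$ machines, and let a job of kind $h$ take time $p_h^g$ on them. Let $n_{kh}$ be the number of jobs of kind $h$ in $V_k$. We use integer variables $x_{kgh}$ subject to (6), with upper bound $0$ whenever $p_h^g=\infty$.

Let $q_{g,1}>\dots>q_{g,d_g}$ be the finite processing times on type $g$, so that $d_g\le\vartheta$. Put $q_{g,d_g+1}=0$. Add variables $z_{g\ell}$ with the equations

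$$z_{g\ell}=\sum_k\ \sum_{h:\ p_h^g\ge q_{g,\ell}}x_{kgh}.$$

By Lemma 1, applied to each type, OPT is the minimum of the separable convex function

$$\sum_{g,\ell}(q_{g,\ell}-q_{g,\ell+1})\,\varphi_{m_g}(z_{g\ell}).$$

Use one brick per clique. It contains the variables $x_{kgh}$ of that clique, slack variables for (6), and a copy of the variables $z_{g\ell}$. The copies are fixed to $0$ outside the first brick. We obtain $r\le\kappa\vartheta$ and $s=\kappa+\vartheta$. All coefficients lie in $\{0,\pm1\}$, and all variables lie in $[0,n+m]$. Proposition 11 gives the first statement. The others follow from $\vartheta\le d^\kappa$ and $\kappa\le m$. ∎

## 6 Open Problems

Our merging argument relies on the fact that (1) only counts jobs. It does not directly extend to weights, and we do not know whether $Q|\mathrm{cliques}|\sum w_jC_j$ has a PTAS.

The reduction in Theorem 4 uses many distinct sizes. By Theorem 12, this is unavoidable for a fixed number of speeds unless P = NP. We leave open the exact complexity with a fixed number of sizes and arbitrarily many speeds. Finally, we have not optimized the exponent $\varepsilon^{-12}$, and it would be interesting to find the right dependence on $\varepsilon$.

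## References

[1] R. K. Ahuja, T. L. Magnanti, J. B. Orlin. *Network Flows*. Prentice Hall, 1993.

[2] A. S. Asratian, R. R. Kamalian. Interval colorings of edges of a multigraph. *Applied Mathematics* 5, Yerevan State University, 25–34, 1987. English translation: arXiv:1401.8079.

[3] J. Beck, T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics* 3, 1981.

[4] J. Bruno, E. G. Coffman Jr., R. Sethi. Scheduling independent tasks to reduce mean finishing time. *Communications of the ACM* 17, 1974.

[5] C. Chekuri, S. Khanna. A PTAS for minimizing weighted completion time on uniformly related machines. *ICALP*, 2001.

[6] R. Cole, K. Ost, S. Schirra. Edge-coloring bipartite multigraphs in $O(E\log D)$ time. *Combinatorica* 21, 2001.

[7] S. Das, A. Wiese. On minimizing the makespan when some jobs cannot be assigned on the same machine. *ESA*, 2017.

[8] F. Eisenbrand, C. Hunkenschröder, K.-M. Klein, M. Koutecký, A. Levin, S. Onn. An algorithmic theory of integer programming. arXiv:1904.01361.

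[9] S. Even, A. Itai, A. Shamir. On the complexity of timetable and multicommodity flow problems. *SIAM Journal on Computing* 5, 1976.

[10] H. Furmańczyk, T. Pikies, I. Sokołowska, K. Turowski. Approximation algorithms for job scheduling with block-type conflict graphs. arXiv:2207.05868.

[11] M. X. Goemans, D. P. Williamson. Two-dimensional Gantt charts and a scheduling algorithm of Lawler. *SIAM Journal on Discrete Mathematics* 13, 2000.

[12] K. Grage, K. Jansen, K.-M. Klein. An EPTAS for machine scheduling with bag-constraints. *SPAA*, 2019.

[13] D. S. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM* 32, 1985.

[14] K. Jansen, A. Lassota, M. Maack, T. Pikies. Total completion time minimization for scheduling with incompatibility cliques. *ICAPS*, 2021. arXiv:2011.06150.

[15] D. Knop, M. Koutecký. Scheduling meets $n$-fold integer programming. *Journal of Scheduling* 21, 2018.

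[16] D. R. Page, R. Solis-Oba. Makespan minimization on unrelated parallel machines with a few bags. *Theoretical Computer Science* 821, 2020.

[17] T. Pikies, K. Turowski, M. Kubale. Scheduling with complete multipartite incompatibility graph on parallel machines. *ICAPS*, 2021. arXiv:2010.13207.

[18] M. Skutella, G. J. Woeginger. A PTAS for minimizing the total weighted completion time on identical parallel machines. *Mathematics of Operations Research* 25, 2000.
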